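# Dual Adaptivity with Hidden Regularizers: Universal Algorithms and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online composite optimization, each loss is a time-varying function plus a fixed convex regularizer. The regularizer destroys exp-concavity, so existing algorithms with logarithmic regret must be given the two parts separately. We study the case where the regularizer is *hidden*: the learner sees one subgradient of the total loss per round and nothing else. We show that logarithmic regret survives. On every interval, one deterministic algorithm attains the usual $O(d\log T)$ bound for exp-concave functions plus an additive $\widetilde O(\sqrt d)$ term, which is unavoidable. The regularizer may be any Lipschitz convex function, and it may differ between intervals. The same algorithm handles convex and strongly convex functions, where the price of hiding turns out to be multiplicative. The gradient bound $G$ of the time-varying part is replaced by $\min\{L,\sqrt d\,G\}$, where $L$ bounds the total gradient. We prove that, up to logarithmic factors, no deterministic algorithm can avoid this replacement, even when the horizon is an arbitrarily large polynomial in the dimension.

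**Keywords:** Online Convex Optimization, Adaptive Regret, Online Composite Optimization, Exponentially Concave Functions, Lower Bounds

## 1 Introduction

In online convex optimization (OCO), a learner picks $w_t$ from a convex set $\Omega\subset\mathbb R^d$ in each of $T$ rounds and then pays a convex loss $F_t(w_t)$. When the environment changes, one asks that
$$\operatorname{Regret}(I)=\sum_{t\in I}F_t(w_t)-\min_{u\in\Omega}\sum_{t\in I}F_t(u)$$
be small on every interval $I\subseteq[T]$ (Hazan and Seshadhri, 2007; Daniely et al., 2015). Zhang et al. (2025) call an algorithm *dual adaptive* if it achieves this at the right rate for convex, exp-concave and strongly convex functions without being told the type. They extend this property to composite losses
$$F_t(w)=f_t(w)+r(w),\tag{1}$$
where $r$ is a fixed convex regularizer.

Their extension needs strong prior knowledge. The learner evaluates $r$, takes proximal steps with it, and observes $\nabla f_t$ on its own. The reason is that $F_t$ need not inherit exp-concavity from $f_t$. For example, $(x_1,x_2)\mapsto(x_1-1)^2+|x_2|$ is not $\alpha$-exp-concave for any $\alpha>0$. But the fixed part of a cost may belong to the environment, and the learner may not know that a decomposition exists. To our knowledge, the best available guarantee on an interval of length $\tau$ is then the generic $O(\sqrt{\tau\log T})$.

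We therefore ask what it costs to hide the regularizer. The exp-concave case looks the least promising. The useful curvature lies along $\nabla f_t(w_t)$, which is never observed, and $r$ ranges over a nonparametric class of nonsmooth functions. We show that it is in fact the only one of the three cases in which a deterministic learner pays a purely additive price.

The table summarizes our results for an interval of length $\tau\ge d$, with logarithmic factors omitted. Here $D$ is the diameter of $\Omega$, $G$ bounds $\|\nabla f_t\|$, $L$ bounds both the observed subgradients and the Lipschitz constant of $r$, and
$$\bar G=\min\{L,\sqrt d\,G\}.$$

| Type of $f_t$ | Known $r$ (Zhang et al., 2025) | Hidden $r$ (Theorem 2) | Lower bound (Theorem 3) |
|---|---|---|---|
| $\alpha$-exp-concave | $(\frac1\alpha+GD)d$ | $(\frac1\alpha+GD)d+LD\sqrt d$ | $LD\sqrt d$ |
| $\lambda$-strongly convex | $G^2/\lambda$ | $\bar G^2/\lambda+LD\sqrt d$ | $\bar G^2/\lambda$ |
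| convex | $GD\sqrt\tau$ | $\bar GD\sqrt\tau+LD\sqrt d$ | $\bar GD\sqrt\tau+LD\sqrt d$ |

**The Meta-expert Framework.** Our experts use surrogate losses that curve along the *difference* of consecutive subgradients. This difference can be large in every round, because $r$ is nonsmooth. However, its component toward the comparator is controlled by the curvature of $f_t$, the error made in linearizing $r$, and the movement of the learner. The first two reduce the regret, and our meta-algorithm cancels the third on every interval.

**Two Universal Algorithms.** The first algorithm uses quadratic surrogate losses and attains $O((\frac1\alpha+LD)d\log T)$ regret for exp-concave $f_t$. The second adds Huber surrogate losses and attains the bounds in the table. Neither needs $r$, $G$, $\alpha$, $\lambda$, the type of the functions, or the intervals on which (1) holds.

**Lower Bounds.** One might expect that a fixed function has to be paid for only once, giving regret $GD\sqrt T+\operatorname{poly}(d)LD$ for convex $f_t$. We disprove this for deterministic learners. We build a single regularizer that contains about $T/d$ hard optimization problems, and use small linear losses to force the learner through all of them.

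**Organization.** Section 2 discusses earlier work and Section 3 describes the framework. The algorithms appear in Section 4 and the lower bounds in Section 5. Section 6 contains the proofs, and Section 7 lists open questions.

## 2 Related Work

### 2.1 Static Regret

Gradient descent has $O(GD\sqrt T)$ regret for convex functions (Zinkevich, 2003). Hazan et al. (2007) obtain $O(\frac{G^2}\lambda\log T)$ for strongly convex functions and, by the online Newton step (ONS), $O((\frac1\alpha+GD)d\log T)$ for exp-concave functions. They also analyze continuous exponential weights. MetaGrad (van Erven and Koolen, 2016) and Maler (Wang et al., 2019) adapt to the type through surrogate losses with many learning rates, a device that we adopt.

Using the last gradient as a hint is due to Chiang et al. (2012). Our Newton experts are a form of the optimistic MetaGrad of Chen et al. (2021) with this hint. Our weight update follows Wei et al. (2016) and Chen et al. (2021). Joulani et al. (2020) and Yan et al. (2024) exploit the negative Bregman term left by linearization for smooth losses. We use that term without smoothness.

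### 2.2 Adaptive Regret

Hazan and Seshadhri (2007) start an expert in every round, and Daniely et al. (2015) use the sparser geometric covering (GC) intervals. Jun et al. (2017) obtain $O(\sqrt{\tau\log T})$ for convex functions. Zhang et al. (2025) obtain this bound together with $O(\frac d\alpha\log\tau\log T)$ and $O(\frac1\lambda\log\tau\log T)$ for the other two types. Xie et al. (2026) bound the interval regret of smooth losses by the gradient variation. That quantity can be linear in $\tau$ here, since $f_t$ changes arbitrarily.

### 2.3 Online Composite Optimization

Duchi and Singer (2009) and Xiao (2009) treat convex and strongly convex $f_t$. Yang et al. (2018) point out that a convex regularizer can destroy exp-concavity. Proximal versions of ONS restore logarithmic regret (Uziel and El-Yaniv, 2016; Yang et al., 2024), and Zhang et al. (2024, 2025) give universal methods. All these algorithms are given $r$.

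### 2.4 Nonsmooth Optimization

Changing the metric along differences of subgradients is the idea behind Shor's r-algorithm (Shor, 1985). Marsden et al. (2025) ask whether noise and nonsmoothness can be paid for separately in stochastic optimization. Our lower bound concerns an adversarial online analogue, and does not settle their question. It uses the resisting oracle of Nemirovski and Yudin (1983), the shielding of unrevealed directions from Bubeck et al. (2019), and the tendency of high-dimensional random walks to stay in convex position (Eldan, 2014).

## 3 The Meta-expert Framework

### 3.1 Preliminaries

**Assumption 1.** $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter $D$.

**Assumption 2.** Each $F_t$ is convex. After playing $w_t$, the learner receives one subgradient $g_t\in\partial F_t(w_t)$, chosen by the environment, with $\|g_t\|\le L$.

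The learner knows $\Omega$, $L$ and $T\ge3$. The following structure appears only in the guarantees.

**Definition 1.** An interval $I$ is *composite* if (1) holds for all $t\in I$, where $r$ is convex and $L$-Lipschitz, and each $f_t$ is convex and differentiable with $\|\nabla f_t\|\le G\le L$ on $\Omega$.

Both $r$ and $G$ may depend on $I$, and our bounds hold for all valid decompositions at once. If $f_t$ is $\lambda$-strongly convex, then
$$f_t(w)-f_t(u)\le\langle\nabla f_t(w),w-u\rangle-\tfrac\lambda2\|w-u\|^2.\tag2$$

**Lemma 1** (Hazan et al., 2007, Lemma 3). *If $e^{-\alpha f_t}$ is concave and $\beta=\frac12\min\{\frac1{4GD},\alpha\}$, then for all $w,u\in\Omega$,*
$$f_t(w)-f_t(u)\le\langle\nabla f_t(w),w-u\rangle-\tfrac\beta2\langle\nabla f_t(w),w-u\rangle^2.\tag3$$

The algorithms and their lemmas are stated after rescaling to $L=D=1$. The theorems use the original units. We fix $w_0\in\Omega$, set $g_0=0$, and write $y_t=g_t-g_{t-1}$, so that $\|y_t\|\le2$.

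### 3.2 Differences of Subgradients

Fix a composite interval $I$ and a comparator $u\in\Omega$. For $t\in I$, let
$$\xi_t=\langle\nabla f_t(w_t),w_t-u\rangle,\qquad B_t=r(u)-r(w_t)-\langle g_t-\nabla f_t(w_t),u-w_t\rangle.$$
Since $g_t-\nabla f_t(w_t)\in\partial r(w_t)$, we have $B_t\ge0$. Moreover,
$$\langle g_t,w_t-u\rangle=\xi_t+r(w_t)-r(u)+B_t.\tag4$$
For $\eta>0$, define the Huber function
$$h_\eta(x)=\min_{b\in\mathbb R}\Big\{\eta(x-b)^2+\tfrac12|b|\Big\}=\eta x^2-\eta\Big(|x|-\tfrac1{4\eta}\Big)_+^2.\tag5$$
It is convex, even, $\frac12$-Lipschitz and nondecreasing in $\eta$. It equals $\eta x^2$ when $\eta\le\frac18$ and $|x|\le2$.

**Lemma 2.** *For every $\eta>0$,*
$$\sum_{t\in I}h_\eta(\langle y_t,w_t-u\rangle)\le1+\sum_{t\in I}\Big(B_t+6\eta\xi_t^2+12\eta\|w_t-w_{t-1}\|^2\Big).$$

**Remark 1.** The left side is an observable convex function of $u$, so it can serve as a surrogate penalty. On the right side, (4) cancels $B_t$ and (3) cancels $\xi_t^2$. The framework below cancels the movement.

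### 3.3 A Meta-expert Framework with Implicit Hints

**Intervals.** Experts live on the members of a family $\mathcal J$. We use either $\mathcal J_{\rm all}=\{[p,T]:p\in[T]\}$ or the family $\mathcal J_{\rm GC}$ of intervals $[i2^k,(i+1)2^k-1]\cap[T]$ with $i\ge1$ and $k\ge0$.

**Expert-algorithm.** Expert $i$ has a rate $\theta_i\in(0,\frac18]$. In round $t$ it supplies a differentiable concave function $c_{t,i}:\mathbb R^d\to\mathbb R$ with $c_{t,i}(0)=0$ and $\nabla c_{t,i}(m)\in\Omega$. The point $\nabla c_{t,i}(m)$ is its decision under the hint $m$.

**Meta-algorithm.** Given a parameter $M$, set $\kappa=24M$ and proceed as follows.

> **Algorithm 1.** For $t=1,\dots,T$:
>
> 1. Create experts with weight $W_{t,i}=1$ for each $J\in\mathcal J$ starting at $t$. All sums below run over the experts whose lifetime contains $t$.
> 2. For $m\in\mathbb R^d$, let $c_t(m)$ be the unique number with
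> $$\sum_iW_{t,i}\,e^{\theta_i(c_t(m)-c_{t,i}(m))}=\sum_iW_{t,i}.\tag6$$
> 3. Let $m_t$ maximize $c_t(m)-\langle m,w_{t-1}\rangle-\frac1{2\kappa}\|m-g_{t-1}\|^2$.
> 4. Set $w_{t,i}=\nabla c_{t,i}(m_t)$ and $\widetilde W_{t,i}=W_{t,i}e^{\theta_i(c_t(m_t)-c_{t,i}(m_t))}$. Play $w_t=\sum_i\theta_i\widetilde W_{t,i}w_{t,i}\big/\sum_i\theta_i\widetilde W_{t,i}$.
> 5. Receive $g_t$. Set $b_{t,i}=\langle y_t,w_t-w_{t,i}\rangle$ and $W_{t+1,i}=\widetilde W_{t,i}(1+\theta_ib_{t,i})$.

Step 3 makes the hint satisfy the implicit equation
$$m_t=g_{t-1}+\kappa(w_t-w_{t-1}).\tag7$$

**Lemma 3.** *Let $N$ be the total number of experts, and let $I$ be an initial segment of the lifetime of expert $i$. For every $u\in\Omega$,*
$$\sum_{t\in I}\langle g_t,w_t-u\rangle+12M\sum_{t\in I}\|w_t-w_{t-1}\|^2\le\mathcal R_i(u)+\frac{\ln N}{\theta_i}+12M,$$
*where the expert-regret is*
$$\mathcal R_i(u)=\sum_{t\in I}\Big(c_{t,i}(m_t)+\langle y_t,w_{t,i}\rangle+\theta_ib_{t,i}^2-\langle m_t+y_t,u\rangle\Big).$$

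## 4 Universal Algorithms for Hidden Regularizers

Let $M\in[\frac18,T]$ be a power of two, and let $\mathcal S$ be the set of powers of two in $[\frac1{8T},M]$. Each expert is specified by a constant $a$, penalties $P_t$, and a functional $\mathsf V$. If it starts in round $p$, it uses
$$\Phi_p(w)=\tfrac a2\|w-w_0\|^2,\qquad\Phi_{t+1}(w)=\Phi_t(w)+\langle m_t+y_t,w\rangle+P_t(w),$$
$$c_{t,i}(m)=\mathsf V(\Phi_t+\langle m,\cdot\rangle)-\mathsf V(\Phi_t).$$

### 4.1 A Universal Algorithm Based on Quadratic Surrogate Losses

For each $J\in\mathcal J$ and each $\eta\in\mathcal S$ with $\eta\le\frac18$, we create two experts with $a=1$, $\theta_i=\eta$ and $\mathsf V(\Phi)=\min_\Omega\Phi$:

- a *gradient expert*, with $P_t(w)=4\eta\|w_t-w\|^2$;
- a *Newton expert*, with $P_t(w)=\eta\langle y_t,w_t-w\rangle^2$.

Here $c_{t,i}$ is concave, and its gradient is the unique minimizer of $\Phi_t+\langle m,\cdot\rangle$ over $\Omega$. With $M=\frac18$, we call the result UMH-Q (Universal Minimization of adaptive regret with a Hidden regularizer, Quadratic version).

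**Theorem 1.** *Under Assumptions 1 and 2, UMH-Q with $\mathcal J_{\rm all}$ satisfies, on every composite interval $I$ of length $\tau$,*
$$\operatorname{Regret}(I)=\begin{cases}O\big((\frac1\alpha+LD)\,d\log T\big)&\text{if the }f_t\text{ are }\alpha\text{-exp-concave},\\[2pt]O\big(\frac{L^2}\lambda\log T\big)&\text{if the }f_t\text{ are }\lambda\text{-strongly convex},\\[2pt]O\big(LD\sqrt{\tau\log T}\big)&\text{in all cases.}\end{cases}$$
*With $\mathcal J_{\rm GC}$, the first two bounds gain a factor $O(\log2\tau)$ and the third is unchanged.*

**Remark 2.** With GC intervals, UMH-Q keeps $O(\log^2T)$ experts. It matches the dependence on $d,\tau,T,\alpha,\lambda$ that Zhang et al. (2025) obtain with a known regularizer. Step 3 is a strongly concave maximization, whose gradient costs one generalized projection per expert and one scalar root.

### 4.2 A Universal Algorithm Based on Huber Surrogate Losses

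Reducing the term $LDd\log T$ requires rates above $\frac18$. Let $M$ be the largest power of two not exceeding $\min\{T,\sqrt{d\ln T}\}$. We keep the experts above. For each $J\in\mathcal J$ and each $\eta\in\mathcal S$ with $\eta>\frac18$, we add a *Huber expert* with
$$P_t(w)=h_\eta(\langle y_t,w_t-w\rangle),\qquad a=768\eta,\qquad\theta_i=\tfrac1{16},$$
$$\mathsf V(\Phi)=-\frac1\nu\ln\frac{\int_\Omega e^{-\nu\Phi(w)}\,dw}{\operatorname{vol}(\Omega)},\qquad\nu=\frac\eta{16}.$$
Again $c_{t,i}$ is concave. Its gradient is the mean of the density on $\Omega$ proportional to $e^{-\nu(\Phi_t+\langle m,\cdot\rangle)}$. We call this algorithm UMH-H.

**Theorem 2.** *Let $E=LD(\sqrt{d\log T}+\log T)$. Under Assumptions 1 and 2, UMH-H with $\mathcal J_{\rm all}$ satisfies, on every composite interval $I$ of length $\tau$,*
$$\operatorname{Regret}(I)=\begin{cases}O\big((\frac1\alpha+GD)\,d\log T+E\big)&\text{if the }f_t\text{ are }\alpha\text{-exp-concave},\\[2pt]O\big(\frac{\bar G^2}\lambda\log T+E\big)&\text{if the }f_t\text{ are }\lambda\text{-strongly convex},\\[2pt]O\big(\bar GD\sqrt{\tau\log T}+E\big)&\text{in all cases.}\end{cases}$$
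*With $\mathcal J_{\rm GC}$, every term except $\bar GD\sqrt{\tau\log T}$ gains a factor $O(\log2\tau)$.*

**Remark 3.** In the exp-concave case, the first term is the static regret of ONS with known $\alpha$ and no regularizer. The regularizer enters only through $E$. For example, $r(w)=\|w\|_1$ allows $L=G+\sqrt d$. For fixed $\alpha$, $G$ and $D$, the regret then remains $O(d\log T)$ on every interval.

## 5 Lower Bounds

**Theorem 3.** *Let $\Omega$ be a Euclidean ball of diameter $D$ in dimension $d\ge2$. Let $0<G\le L$, $T\ge3$ and $\ell=C\ln^{5/2}T$, where $C$ is a sufficiently large absolute constant. For every deterministic learner, each of the following occurs on some instance that satisfies Assumption 2 and in which the interval concerned is composite.*

*(a) All $f_t$ are zero, and $\operatorname{Regret}([T])\ge\frac12LD\sqrt{\min\{T,\lfloor d/2\rfloor\}}$.*

*(b) All $f_t$ are linear, and $\operatorname{Regret}([T])\ge\min\{\bar GD\sqrt T,\ GDT\}/\ell$.*

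*(c) For any given $\lambda$ with $\frac{\bar G}{D\sqrt T}\le\lambda\le\frac G{D\ell}$, all $f_t$ are $\lambda$-strongly convex, and $\operatorname{Regret}([\tau])\ge\frac{\bar G^2}{3\lambda\ell^2}$ for some $\tau\le T$.*

**Remark 4.** Part (a) is the classical resisting-oracle bound. It applies to the exp-concave class, which contains the zero function. Parts (b) and (c) are new. For $T\ge d$, Theorems 2 and 3 show that the deterministic minimax regret for convex $f_t$ is
$$\widetilde\Theta\big(\min\{L,\sqrt d\,G\}\,D\sqrt T+LD\sqrt d\big).$$
Thus, when $L\le\sqrt d\,G$, knowing that most of the loss never changes gives at most a polylogarithmic advantage over gradient descent. Observing $F_t(w_t)$ would not help, since constants can be added to the $f_t$ to make these values zero.

## 6 Analysis

### 6.1 Proof of Theorems 1 and 2

We first bound the expert-regret.

**Lemma 4.** *In the setting of Lemma 3, $\mathcal R_i(u)-\sum_{t\in I}P_t(u)$ is at most $O(\frac{\ln T}\eta)$ for a gradient expert, $O(\frac{d\ln T}\eta)$ for a Newton expert, and $O(\frac{d\ln T}\eta+M)$ for a Huber expert.*

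Let $I$ be a composite interval that is an initial segment of a member of $\mathcal J$. Note that $\ln N=O(\ln T)$. For each $\eta\in\mathcal S$, the Newton or Huber expert with this parameter has $P_t(u)=h_\eta(\langle y_t,w_t-u\rangle)$. Combine Lemmas 2, 3 and 4 with (4). The terms $B_t$ cancel, and the movement is absorbed because $\eta\le M$. With $V=\sum_{t\in I}\xi_t^2\le T$, we get
$$\sum_{t\in I}\big(\xi_t+r(w_t)-r(u)\big)\le6\eta V+O\Big(\frac{d\ln T}\eta+M+\ln T\Big).$$
Let $\eta_*=\sqrt{d\ln T/V}\ge T^{-1/2}$. If $\eta_*\le M$, choose $\eta\in\mathcal S\cap[\eta_*/2,\eta_*]$. Otherwise choose $\eta=M$, for which $MV\le d\ln T/M$. In both cases,
$$\sum_{t\in I}\big(\xi_t+r(w_t)-r(u)\big)\le O\big(\sqrt{dV\ln T}+E_M\big),\qquad E_M=\frac{d\ln T}M+M+\ln T.\tag8$$
The same tuning over the gradient experts gives, with $U=\sum_{t\in I}\|w_t-u\|^2\le\tau$,
$$\sum_{t\in I}\langle g_t,w_t-u\rangle\le O\big(\sqrt{U\ln T}+M+\ln T\big).\tag9$$
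By (4), the right side of (9) also bounds the left side of (8).

For exp-concave $f_t$, inequality (3) subtracts $\beta V/2$ from (8). The AM-GM inequality then bounds the regret by $O(d\ln T/\beta+E_M)$, and $1/\beta=O(1/\alpha+G)$.

For the other two types, use $V\le G^2U$. Then (8) and (9) bound the left side of (8) by $O(\bar G\sqrt{U\ln T}+E_M)$. For convex $f_t$, this is $O(\bar G\sqrt{\tau\ln T}+E_M)$. For strongly convex $f_t$, inequality (2) subtracts $\lambda U/2$ and leaves $O(\bar G^2\ln T/\lambda+E_M)$.

For UMH-H we have $E_M=O(E)$ unless $\sqrt{d\ln T}>T$, in which case the regret is at most $T=O(E)$ anyway.

For UMH-Q we have $E_M=O(d\ln T)$, which gives the first bound of Theorem 1. The other two follow from (9) alone. Its additive $O(\ln T)$ is absorbed because $\lambda\le2$ in the strongly convex case, and because the regret is at most $\tau$ in the convex case.

Every interval is an initial segment of a member of $\mathcal J_{\rm all}$, so this proves both theorems for that family. For $\mathcal J_{\rm GC}$, any interval of length $\tau$ splits into $O(\log2\tau)$ GC intervals $I_k$ with $\sum_k\sqrt{|I_k|}\le7\sqrt\tau$ (Daniely et al., 2015). Summing over these pieces completes the proof. ∎

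### 6.2 Proof of Lemma 2

The first round of $I$ contributes at most $1$. For any later round, subtract (4) at $t-1$ from (4) at $t$ to obtain
$$\langle y_t,w_t-u\rangle=(B_t-B_{t-1})+\xi_t-\xi_{t-1}+\iota_t,$$
where $\iota_t=r(w_t)-r(w_{t-1})-\langle g_{t-1},w_t-w_{t-1}\rangle$. We have $|\iota_t|\le2\|w_t-w_{t-1}\|$. Taking $b=B_t-B_{t-1}$ in (5) gives
$$h_\eta(\langle y_t,w_t-u\rangle)\le\tfrac12(B_t+B_{t-1})+3\eta\big(\xi_t^2+\xi_{t-1}^2+4\|w_t-w_{t-1}\|^2\big).$$
Summing over $t$ proves the lemma. ∎

### 6.3 Proof of Lemma 3

The hypograph of $c_t$ is
$$\Big\{(m,c):\sum_iW_{t,i}e^{\theta_i(c-c_{t,i}(m))}\le\sum_iW_{t,i}\Big\}.$$
This set is convex, so $c_t$ is concave, and $c_t(0)=0$. Implicit differentiation of (6) gives $\nabla c_t(m_t)=w_t$. The optimality condition of Step 3 is therefore (7), and concavity gives $c_t(m_t)\ge\langle m_t,w_t\rangle$.

The weights stay positive because $|\theta_ib_{t,i}|\le\frac14$. Step 4 preserves their total by (6). Step 5 preserves it because $\sum_i\theta_i\widetilde W_{t,i}b_{t,i}=0$. Hence no weight exceeds $N$. Taking logarithms and using $\ln(1+x)\ge x-x^2$ for $|x|\le\frac12$,
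$$\sum_{t\in I}\Big(\langle m_t,w_t\rangle-c_{t,i}(m_t)+b_{t,i}-\theta_ib_{t,i}^2\Big)\le\frac{\ln N}{\theta_i}.$$
Equivalently, $\sum_{t\in I}\langle m_t+y_t,w_t-u\rangle\le\mathcal R_i(u)+\ln N/\theta_i$. By (7), $m_t+y_t=g_t+\kappa(w_t-w_{t-1})$. Finally,
$$2\langle w_t-w_{t-1},w_t-u\rangle=\|w_t-w_{t-1}\|^2+\|w_t-u\|^2-\|w_{t-1}-u\|^2,$$
and the last two terms telescope to at least $-1$. ∎

### 6.4 Proof of Lemma 4

Write $I=[p,q]$ and $b=b_{t,i}$. We will prove
$$\mathsf V(\Phi_{t+1})-\mathsf V(\Phi_t)\ge c_{t,i}(m_t)+\langle y_t,w_{t,i}\rangle+\theta_ib^2-\mathrm{err}_t\tag{10}$$
for suitable errors $\mathrm{err}_t$. Since $\mathsf V(\Phi_p)\ge0$, summing (10) yields
$$\mathcal R_i(u)-\sum_{t\in I}P_t(u)\le\frac a2+\mathsf V(\Phi_{q+1})-\Phi_{q+1}(u)+\sum_{t\in I}\mathrm{err}_t.\tag{11}$$

**Gradient and Newton experts.** Here $\Phi_{t+1}$ is quadratic, with Hessian $H_t$. Expand it at $w_{t,i}$, which minimizes $\Phi_t+\langle m_t,\cdot\rangle$ over $\Omega$. With $n_t=y_t+\nabla P_t(w_{t,i})$, every $w\in\Omega$ satisfies
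$$\Phi_{t+1}(w)\ge\Phi_{t+1}(w_{t,i})+\langle n_t,w-w_{t,i}\rangle+\tfrac12\|w-w_{t,i}\|_{H_t}^2.$$
Since $P_t(w_{t,i})\ge\eta b^2$, inequality (10) holds with $\mathrm{err}_t=\frac12n_t^\top H_t^{-1}n_t$. Also $\mathsf V(\Phi_{q+1})\le\Phi_{q+1}(u)$.

For a gradient expert, $\|n_t\|\le3$ and $H_t\succeq8\eta(t-p+1)\mathrm{Id}$. The errors sum to at most $(1+\ln T)/\eta$.

For a Newton expert, $n_t=(1-2\eta b)y_t$ and $H_t=H_{t-1}+2\eta y_ty_t^\top$, with $H_{p-1}=\mathrm{Id}$. Thus
$$\mathrm{err}_t\le2y_t^\top H_t^{-1}y_t\le\frac1\eta\ln\frac{\det H_t}{\det H_{t-1}},$$
and the errors sum to at most $\frac d\eta\ln(1+T)$.

**Huber experts.** We use two standard facts.

- If a density on a convex set is proportional to $e^{-\Psi}$ with $\Psi$ $\mu$-strongly convex, then each linear functional $\langle y,w\rangle$ has a log-concave law with variance at most $\|y\|^2/\mu$ (Brascamp and Lieb, 1976).
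- A symmetric log-concave variable $Y$ satisfies $\mathbb EY^{2k}\le(2k)!\,(\mathbb EY^2/2)^k$ for integers $k\ge1$. This is the moment comparison for increasing hazard rates (Barlow et al., 1963), applied to $|Y|$.

Draw $w\in\Omega$ from the density proportional to $e^{-\nu(\Phi_t+\langle m_t,\cdot\rangle)}$, and let $Z=\langle y_t,w_t-w\rangle$. Its mean is $b$, and its variance satisfies $s^2\le4/(\nu a)=1/(12\eta^2)$. With $X=Z-h_\eta(Z)$,
$$\mathsf V(\Phi_{t+1})-\mathsf V(\Phi_t)=c_{t,i}(m_t)+\langle y_t,w_t\rangle-\tfrac1\nu\ln\mathbb Ee^{\nu X}.$$
Let $Z'$ be an independent copy of $Z$, and let $Y=Z-Z'$. Then $Y$ is symmetric and log-concave, with $\mathbb EY^2=2s^2$. Since $X$ is a $\frac32$-Lipschitz function of $Z$, symmetrization gives
$$\mathbb Ee^{\nu(X-\mathbb EX)}\le\mathbb E\cosh\big(\tfrac32\nu Y\big)\le\sum_{k\ge0}\big(\tfrac32\nu s\big)^{2k}\le e^{3\nu^2s^2}.$$
Hence $\frac1\nu\ln\mathbb Ee^{\nu X}\le b-\mathbb Eh_\eta(Z)+\frac3{16}\eta s^2$.

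We bound $\mathbb Eh_\eta(Z)$ from below in two ways. Since $(|x|-\frac1{4\eta})_+\le\eta x^2$, we have $h_\eta(x)\ge\eta x^2-\eta^3x^4$. As $h_\eta$ is convex and even,
$$\mathbb Eh_\eta(Z)\ge\mathbb Eh_\eta(Y/2)\ge\tfrac12\eta s^2(1-3\eta^2s^2)\ge\tfrac38\eta s^2.$$
By Jensen's inequality, also $\mathbb Eh_\eta(Z)\ge h_{1/8}(b)=b^2/8$. Averaging the two bounds gives $\frac1\nu\ln\mathbb Ee^{\nu X}\le b-b^2/16$. This is (10) with $\mathrm{err}_t=0$.

Finally, $\Phi_{q+1}$ is $(a+T(2+\kappa))$-Lipschitz on $\Omega$. Restrict the integral in $\mathsf V$ to $(1-\frac1T)u+\frac1T\Omega$, which has relative volume $T^{-d}$. This gives
$$\mathsf V(\Phi_{q+1})\le\Phi_{q+1}(u)+O(M)+\frac{d\ln T}\nu,$$
and (11) completes the proof. ∎

### 6.5 Proof of Theorem 3

Center $\Omega$ at the origin.

**Part (a).** Let $m=\min\{T,\lfloor d/2\rfloor\}$. In round $t\le m$, choose a unit vector $v_t$ orthogonal to $w_1,\dots,w_t,v_1,\dots,v_{t-1}$. Return $Lv_i$ for an index $i\le t$ maximizing $\langle v_i,w_t\rangle$. These answers are subgradients of $r(w)=L\max_{i\le m}\langle v_i,w\rangle$. We have $r(w_t)\ge0$ for $t\le m$, while $\min_\Omega r=-LD/(2\sqrt m)$. Later rounds add nonnegative regret.

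Parts (b) and (c) rest on the following construction.

**Lemma 5.** *There are absolute constants $C_0\ge2$ and $T_0$ with the following property. Let $T\ge T_0$, $1\le n\le T$ and $d\ge C_0n\ln^4T$. For every deterministic learner on the ball of radius $2$, there are a convex $C_0$-Lipschitz function $r$, linear functions $f_t$ with $\|\nabla f_t\|\le2/\sqrt n$, and valid feedback with $\|g_t\|\le2$, such that*
$$\operatorname{Regret}([T])\ge C_0^{-1}\sqrt{T/\ln T}.$$

**Part (b).** Take $n=\lfloor\min\{T,d/(C_0\ln^4T)\}\rfloor$. If $n=0$ or $T<T_0$, the claim follows from the standard $\Omega(GD\sqrt T)$ bound, obtained with $r=0$ and random signs in one coordinate. Otherwise, rescale the domain in Lemma 5 and multiply all gradients by $\min\{G\sqrt n/2,L/C_0\}$.

**Part (c).** After enlarging $C$, the argument for (b) gives regret $\min\{\bar GD\sqrt\tau,GD\tau\}/\ell$ for every horizon $\tau\le T$, even with the gradient bounds $G/2$ and $L/2$. Take $\tau=\lfloor(\bar G/(\lambda D\ell))^2\rfloor\in[1,T]$. Then this regret is at least $\lambda D^2\tau$.

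Apply this to the learner that adds $\lambda w_t$ to its feedback and then runs the given learner. We obtain an instance for the given learner in which $\frac\lambda2\|w\|^2$ is added to each $f_t$. The gradients change by at most $\lambda D/2\le G/2$, and the regret changes by at most $\lambda D^2\tau/8$. The remaining regret is at least $\frac78\lambda D^2\tau\ge\bar G^2/(3\lambda\ell^2)$. ∎

### 6.6 Proof of Lemma 5

We first generate random feedback, and then build a regularizer that explains it. The comparator is the endpoint of a martingale, and each block of $n$ rounds contains a new resisting oracle. There may be far more blocks than dimensions, so their directions cannot be made orthogonal. We control their interference with a soft maximum whose temperatures grow with the distance from each block.

Let $A\ge1$ be an absolute constant fixed in Step 4, and set
$$\Lambda=\ln T,\quad K=\lceil T/n\rceil,\quad\rho=\frac1{\sqrt K},\quad\sigma=\frac1{A\sqrt{n\Lambda}},\quad\delta=\sigma\rho,\quad\epsilon=\frac\sigma\Lambda.$$
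Constants in $O(\cdot)$ do not depend on $A$, and $o(1)$ terms vanish uniformly as $T\to\infty$. We choose $C_0$ and $T_0$ after $A$. The last block is padded with decisions $w_t=0$ if necessary.

**A soft maximum.** For at most $2T$ scores $\varphi_a$ and temperatures $\omega_a\ge0$, let
$$\operatorname{smax}(\varphi;\omega)=\max_q\sum_a\big(q_a\varphi_a+\omega_aq_a(1-\ln q_a)\big),$$
where $q$ ranges over probability vectors. We call a maximizer the *weights*. If all temperatures are positive, then $q_a=e^{(\varphi_a-\mu)/\omega_a}$ for a normalizer $\mu$.

The coefficients $q_a(1-\ln q_a)$ are nonnegative and sum to at most $\Lambda+2$. Each is at most $2\Lambda q_a+T^{-2}$, so
$$\max_a\varphi_a\le\operatorname{smax}(\varphi;\omega)\le\max_a(\varphi_a+2\Lambda\omega_a)+T^{-2}\sum_a\omega_a.\tag{12}$$
If the scores and temperatures are convex functions, so is their soft maximum. A subgradient is obtained by freezing the weights.

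**Lemma 6.** *Let $q$ and $\hat q$ be the weights for $(\varphi;\omega)$ and $(\hat\varphi;\hat\omega)$. All temperatures are positive, and $\hat\varphi_a=-\infty$ is allowed. Suppose that each index satisfies either $q_a,\hat q_a\le T^{-2}$ or*
$$|\varphi_a-\hat\varphi_a|+2\Lambda|\omega_a-\hat\omega_a|\le\gamma\min\{\omega_a,\hat\omega_a\}.$$
*Then $\|q-\hat q\|_1\le2\gamma+4/T$.*

**Step 1: the random path.** A *sign vector* of a $k$-dimensional subspace has independent coordinates $\pm k^{-1/2}$ in a fixed orthonormal basis. Starting from $z_0=0$, block $j\in[K]$ proceeds as follows.

- Draw a sign vector $v_{j,0}$ of $\mathbb R^d$, and set $z_j'=z_{j-1}-\rho v_{j,0}$.
- Suppose that round $t$ is the $i$-th round of the block. After seeing $w_t$, draw a sign vector $v_{j,i}$ of the orthogonal complement of $v_{j,1},\dots,v_{j,i-1}$ and of all $w_s-z_j'$ with $s\le t$ in this block. Return the feedback defined in Step 2.
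- After the block, set $z_j=z_j'-\delta\sum_{i=1}^nv_{j,i}$. Let $Q_j$ be the projector onto the orthogonal complement of $v_{j,1},\dots,v_{j,n}$ and the $n$ vectors $w_s-z_j'$.

Finally, draw a sign vector $e$ of $\mathbb R^d$ and set $u=z_K+e$. All these subspaces have dimension at least $d-2n\ge d/2$. Define
$$\psi_j(x)=\operatorname{smax}_{i\in[n]}\big(\langle v_{j,i},x\rangle;\ \epsilon\|Q_jx\|\big),\qquad\chi_j=8\sigma\Big(\sum_{l>j}\frac{v_{l,0}}{\sqrt{l-j}}-\sum_{l\le j}\frac{v_{l,0}}{\sqrt{j+1-l}}\Big).$$
The vector $\chi_j$ will suppress block $j$ near the other blocks. Note that
$$\psi_j(x)\le\max_{i\in[n]}\langle v_{j,i},x\rangle+(1+o(1))\sigma\|x\|.\tag{13}$$

Let $\mathbb E_t$ condition on all draws up to and including round $t$, with $\mathbb E_0=\mathbb E$. Call $x$ *$t$-simple* if $x=x^\circ+\sum_m\alpha_m\zeta_m$, where $x^\circ$ is known at time $t$, the $\zeta_m$ are the later draws, and the $\alpha_m$ are deterministic. The draws are martingale differences of unit length, so
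$$\mathbb E_t\langle x,x'\rangle=\langle x^\circ,x'^\circ\rangle+\sum_m\alpha_m\alpha'_m.\tag{14}$$
This value does not depend on how later feedback is defined, so it can be used in the feedback without circularity. Write $|x|_t=(\mathbb E_t\|x\|^2)^{1/2}$.

**Lemma 7.** *For $t$-simple $x$ and $x'$, with probability at least $1-4\exp(-\epsilon^2d/32)$,*
$$|\langle x,x'\rangle-\mathbb E_t\langle x,x'\rangle|\le\epsilon|x|_t|x'|_t.\tag{15}$$

**Step 2: the feedback.** Let $t$ be the $i$-th round of block $j$. Put $x_k=w_t-z_k$ and $R_k=|x_k|_t$ for $k\in[K]$.

For $k<j$, both $x_k$ and $\psi_k$ are known. Let $\hat p_k$ be weights for $\psi_k(x_k)$.

For $k=j$, the construction guarantees $Q_jx_j=0$. Moreover,
$$\langle v_{j,l},x_j\rangle=\delta+\langle v_{j,l},w_t-z_j'\rangle\qquad(l\in[n]),$$
which equals $\delta$ for all $l\ge i$. Thus $\psi_j(x_j)$ is known, is at least $\delta$, and is attained at an index $l\le i$. Let $\hat p_j$ be the point mass on such an index.

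Let $\hat q$ be the weights for the following $2K$ scores, where both scores of block $k$ have temperature $\hat\omega_k=\epsilon(R_k+\delta)$:
$$\hat\varphi_{k,0}=\mathbb E_t\langle\chi_k,x_k\rangle+5\sigma R_k,\qquad\hat\varphi_{k,1}=\begin{cases}\mathbb E_t\langle\chi_k,x_k\rangle+\psi_k(x_k),&k\le j,\\-\infty,&k>j.\end{cases}$$
Let $\bar u_t=z_j'-\delta\sum_{l=1}^iv_{j,l}$, so that $\bar u_t=\mathbb E_tu=\mathbb E_tz_j$. The feedback is
$$g_t=\hat g_t+\frac1{\sqrt n}\,\frac{w_t-\bar u_t}{\|w_t-\bar u_t\|},\qquad\hat g_t=\sum_{k\le j}\hat q_{k,1}\sum_l\hat p_{k,l}v_{k,l}.$$
The denominator is positive because $\langle v_{j,i},w_t-\bar u_t\rangle=\delta$. The vector $g_t$ is known at time $t$, and $\|g_t\|\le2$.

**Step 3: the regularizer.** Call the points $w_t$ and $z_k$ *marked*. Let $\mathcal G$ be the event that both of the following hold.

- Inequality (15) holds for every $t\ge0$ and all pairs among $v_{j,i}$, $\chi_j$, $z_j-z_k$, $u-z_k$ and, if $t\ge1$, $w_t-z_k$.
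- We have $|\langle e,x\rangle|\le\epsilon\|x\|$ for $x=Q_j(w-z_j)$ and $x=w-z_K$ with $w$ marked, and for $x$ in a fixed orthonormal basis of each $\ker Q_j$.

There are polynomially many conditions in $T$, and $\epsilon^2d\ge C_0\Lambda/A^2$. Lemma 7 handles the first kind. Hoeffding's inequality handles the second, since $e$ is drawn last. Thus $\Pr(\mathcal G)\ge1-T^{-3}$ for large $C_0$.

We now work on $\mathcal G$. Since $n\delta^2=o(\rho^2)$, equations (14) and (15) give
$$\begin{gathered}\|z_j-z_k\|=(1+o(1))\rho\sqrt{|j-k|},\qquad\|u-z_j\|\le2,\\|\langle v_{j,i},u-z_j\rangle|\le2\epsilon,\qquad\|\chi_j\|,\ |\chi_j|_t=O(\sigma\sqrt\Lambda).\end{gathered}\tag{16}$$
In particular, $u=u-z_0\in\Omega$. Also $\langle Q_je,u-z_j\rangle\ge1-2n\epsilon^2-2\epsilon\ge\frac12$, so we may define
$$\Pi_j=\mathrm{Id}-\frac{(u-z_j)(Q_je)^\top}{\langle Q_je,u-z_j\rangle},\qquad\pi_j(w)=\Pi_j(w-u)=\Pi_j(w-z_j).$$
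Then $\|\Pi_j\|\le5$ and $\|\Pi_j^\top v_{j,i}-v_{j,i}\|\le4\epsilon$. For marked $w$ and $x=w-z_j$, we have
$$\|\pi_j(w)-x\|\le4\epsilon\|Q_jx\|,\quad|\langle v_{j,i},\pi_j(w)-x\rangle|\le4\epsilon^2\|Q_jx\|,\quad|\langle e,w-u\rangle|=1+O(\epsilon).\tag{17}$$

Let $r(w)$ be the soft maximum of the $2K$ scores
$$\varphi_{k,0}(w)=\langle\chi_k,\pi_k(w)\rangle+5\sigma\|\pi_k(w)\|,\qquad\varphi_{k,1}(w)=\langle\chi_k,\pi_k(w)\rangle+\psi_k(\pi_k(w)),$$
with temperatures $\omega_k(w)=\epsilon\big(\|\pi_k(w)\|+\delta|\langle e,w-u\rangle|\big)$.

This function is convex and $O(1)$-Lipschitz. It is also positively homogeneous in $w-u$, so
$$r(w)-r(u)=\langle s,w-u\rangle\qquad\text{for every }s\in\partial r(w),\tag{18}$$
where subgradients are taken in $\mathbb R^d$.

We claim that, for every round $t$ of block $j$,
$$r(w_t)\ge\delta-\|\chi_j\|\,\|w_t-z_j\|\qquad\text{and}\qquad r(z_j)\le\delta/4.\tag{19}$$
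The first inequality follows from $r\ge\varphi_{j,1}$, since $\pi_j(w_t)=x_j$ and $\psi_j(x_j)\ge\delta$.

For the second, take $k\ne j$ and let $R=\rho\sqrt{|j-k|}$. By (14), for $i\in[n]$,
$$\mathbb E\langle\chi_k,z_j-z_k\rangle=-8\sigma\rho\sum_{m=1}^{|j-k|}m^{-1/2}\le-8\sigma R,\qquad\mathbb E\langle v_{k,i},z_j-z_k\rangle\le\delta\le\sigma R.$$
By (13) and (15)–(17), both scores of block $k$ at $z_j$ are at most $(-3+o(1))\sigma R$. Meanwhile $2\Lambda\omega_k(z_j)=(2+o(1))\sigma R$. These blocks therefore contribute negative values to the maximum on the right of (12). Block $j$ has zero scores at $z_j$, and $2\Lambda\omega_j(z_j)=O(\sigma\delta)$. The last term of (12) is $O(\epsilon/T)=o(\delta)$. This proves (19).

**Step 4: the feedback is close to a subgradient.** Fix a round $t$ in block $j$. Let $q$ be the weights for $r(w_t)$, and let $p_k$ be weights for $\psi_k(\pi_k(w_t))$. Freezing them gives a subgradient $s_t\in\partial r(w_t)$.

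In this subgradient, the vectors $\chi_k$ contribute $O(\sigma\sqrt\Lambda)$ in norm. The terms $5\sigma\|\pi_k\|$ and all the temperatures contribute $O(\sigma+\epsilon\Lambda)=O(\sigma)$. Replacing $\Pi_k^\top v_{k,l}$ by $v_{k,l}$ costs $O(\epsilon)$. Hence
$$\Big\|s_t-\sum_kq_{k,1}\sum_lp_{k,l}v_{k,l}\Big\|=O(\sigma\sqrt\Lambda).\tag{20}$$
We compare these weights with those of Step 2.

*Inner weights, for $k\le j$.* If $Q_kx_k=0$, then $\pi_k(w_t)=x_k$, and we choose $p_k=\hat p_k$. Otherwise, (17) shows that replacing $x_k$ by $\pi_k(w_t)$ changes each score and the temperature by at most $4\epsilon$ times the temperature. Lemma 6 applies with $\gamma=O(\epsilon\Lambda)=O(\sigma)$. Since $1/T\le\sigma$ for $T\ge T_0$, both cases give
$$\|p_k-\hat p_k\|_1=O(\sigma),\qquad|\psi_k(\pi_k(w_t))-\psi_k(x_k)|=O(\epsilon\sigma R_k).$$

*Outer scores.* By (15) and (17), $\|\pi_k(w_t)\|=(1+O(\epsilon))R_k$ for every $k$. So $\omega_k(w_t)=(1+O(\epsilon))\hat\omega_k$. Together with (16) and the last display, this gives
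$$|\varphi_{k,b}(w_t)-\hat\varphi_{k,b}|=O(\epsilon\sigma\sqrt\Lambda\,R_k)=O(\sigma\sqrt\Lambda)\,\hat\omega_k$$
whenever $b=0$ or $k\le j$.

*Future blocks, for $k>j$.* The vector $v_{k,0}$ has not been drawn, so $R_k\ge\rho$. Thus $\mathbb E_t\langle v_{k,l},x_k\rangle=\delta\le\sigma R_k$ for $l\in[n]$. By (13), (15) and (17), $\psi_k(\pi_k(w_t))\le(2+o(1))\sigma R_k$. Therefore
$$\varphi_{k,0}(w_t)-\varphi_{k,1}(w_t)\ge(3-o(1))\sigma R_k\ge2\Lambda\omega_k(w_t).$$
It follows that $q_{k,1}\le T^{-2}$, while $\hat q_{k,1}=0$.

Every index now satisfies the hypothesis of Lemma 6, so $\|q-\hat q\|_1=O(\sigma\sqrt\Lambda)$. Combining this with (16) and (20), there is an absolute constant $C_1\ge1$ such that
$$\|s_t-\hat g_t\|+\|\chi_j\|\le C_1\sigma\sqrt\Lambda=\frac1{4\sqrt n},\tag{21}$$
where we now fix $A=4C_1$.

Set $f_t(w)=\langle g_t-s_t,w\rangle$. Then $\|\nabla f_t\|\le2/\sqrt n$ and $g_t\in\partial(f_t+r)(w_t)$. Since the learner is deterministic, each outcome in $\mathcal G$ defines a fixed instance on which it plays exactly $w_1,\dots,w_T$.

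**Step 5: the regret.** By (18), the regret against $u$ on this instance equals
$$X=\sum_{t=1}^T\langle g_t,w_t-u\rangle.$$
Let $j(t)$ be the block of round $t$, and put
$$Y=\sum_{t=1}^T\Big(\langle\hat g_t,w_t-z_{j(t)}\rangle+\frac{\|w_t-\bar u_t\|}{\sqrt n}\Big).$$
Both $X$ and $Y$ are defined for every outcome and are $O(T^2)$ in absolute value. Since $\mathbb E_tu=\mathbb E_tz_{j(t)}=\bar u_t$, we have $\mathbb EX=\mathbb EY$.

On $\mathcal G$, with $j=j(t)$, convexity gives $\langle s_t,w_t-z_j\rangle\ge r(w_t)-r(z_j)$. By (19), (21) and $\|\bar u_t-z_j\|\le\sqrt n\,\delta$,
$$\langle\hat g_t,w_t-z_j\rangle\ge\frac{3\delta}4-\frac{\|w_t-z_j\|}{4\sqrt n}\ge\frac\delta2-\frac{\|w_t-\bar u_t\|}{\sqrt n}.$$
So $Y\ge T\delta/2$ on $\mathcal G$, and
$$\mathbb E[X\mathbf 1_{\mathcal G}]\ge\Pr(\mathcal G)\,T\delta/2-O(1/T).$$
Some outcome in $\mathcal G$ therefore has $X\ge T\delta/4$. Since $\delta\ge1/(A\sqrt{2T\Lambda})$, the lemma follows. ∎

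### 6.7 Proof of Lemma 6

Let $\mu$ and $\hat\mu$ be the two normalizers. Assume $\mu\ge\hat\mu$, as the other case is symmetric. If $q_a>T^{-2}$, then $|\ln q_a|\le2\Lambda$ and
$$\hat\omega_a\ln\hat q_a=\hat\varphi_a-\hat\mu\ge\omega_a\ln q_a-|\varphi_a-\hat\varphi_a|\ge\hat\omega_a(\ln q_a-\gamma).$$
So $\hat q_a\ge(1-\gamma)q_a$. The other indices have total $q$-mass at most $2/T$. Hence $\|q-\hat q\|_1=2\sum_a(q_a-\hat q_a)_+\le2\gamma+4/T$. ∎

### 6.8 Proof of Lemma 7

Condition on the draws up to round $t$, and first take $x=x'$ with $|x|_t=1$. Let $x^{(m)}=x^\circ+\sum_{l\le m}\alpha_l\zeta_l$. Then
$$\|x^{(m)}\|^2-\|x^\circ\|^2-\sum_{l\le m}\alpha_l^2=\sum_{l\le m}2\alpha_l\langle\zeta_l,x^{(l-1)}\rangle$$
is a martingale. Stop it when its absolute value first exceeds $\epsilon$. Before that time $\|x^{(l-1)}\|^2\le2$, so the $l$-th increment is conditionally sub-Gaussian with variance proxy at most $16\alpha_l^2/d$. The Chernoff bound gives
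$$\Pr\big(|\|x\|^2-1|>\epsilon\big)\le2\exp(-\epsilon^2d/32).$$
For a general pair, normalize $|x|_t=|x'|_t=1$, apply this bound to $x+x'$ and $x-x'$, and polarize. ∎

## 7 Conclusion and Future Work

We have shown that a learner does not need the decomposition of a composite loss to benefit from it. One subgradient of the total loss gives logarithmic adaptive regret for exp-concave functions under any Lipschitz convex regularizer, at an additive price of $\widetilde\Theta(LD\sqrt d)$. For convex and strongly convex functions, a deterministic learner must replace $G$ by $\min\{L,\sqrt d\,G\}$, up to logarithmic factors.

Three questions are not addressed here. First, our lower bounds concern deterministic learners, and we make no claim about randomized ones. Second, the Huber experts require log-concave integrals, so it would be useful to obtain Theorem 2 at the computational cost of UMH-Q. Third, Zhang et al. (2025) need their known regularizer only to be bounded, whereas our hidden regularizer must be Lipschitz.
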